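# On Primes, Average Precision and the Number of Queries That Reveal Every Label

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggarwal et al. (2020) used primes to extract all labels of a test set from one exact Log-Loss score, and asked whether metrics such as precision and recall can be exploited in the same way. We settle this question for Average Precision (AP), the area under the precision–recall curve. If the $n$ predictions in a query must be distinct, the optimal number of exact AP queries for recovering $n$ binary labels is asymptotic to $(\frac32+\log_2e)^{-1}\ln n/\ln\ln n$. If predictions may be tied, it is asymptotic to $2\ln2\cdot\ln n/(\ln\ln n)^2$. The attacks run in polynomial time, know only $n$, and succeed with high probability on every labeling. The lower bounds hold for all adaptive, randomized adversaries.

## 1 Introduction

A performance score computed on private labels can disclose those labels. Aggarwal et al. (2020) gave an extreme example. If each prediction encodes its own prime, an exact Log-Loss score can be factored to recover the whole labeling. Their attack relies on the adversary choosing the numbers that enter the score. A curator might therefore prefer a metric that depends only on the *order* of the predictions. For the area under the ROC curve (AUC), this helps a great deal: the score takes $O(n^3)$ values on $n$ datapoints, so full recovery needs $\Omega(n/\log n)$ queries.

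Suppose instead that a competition reports Average Precision. A contestant knows nothing about the test set except its size, and receives the exact score of every ranking submitted.

*How many submissions does the contestant need to learn every label?*

The contestant can no longer put primes into the predictions, but the metric supplies them, because precision at rank $r$ has denominator $r$. We determine how far this can be exploited. By Theorems 1 and 2, the number of queries needed for success with probability $1-o(1)$ is

$$
\frac{1+o(1)}{\frac32+\log_2e}\cdot\frac{\ln n}{\ln\ln n}\quad\text{without ties},\qquad
(2\ln2+o(1))\frac{\ln n}{(\ln\ln n)^2}\quad\text{with ties}.
$$

Thus single-query inference does not extend to AP, yet AP needs exponentially fewer queries than AUC. Like the attack of Aggarwal et al., these results assume exact scores. Section 4 treats rounded ones.

### 1.1 Related Work

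Whitehill (2018) inferred labels from repeated Log-Loss queries, and Aggarwal et al. (2020) reduced the number of queries to one. Aggarwal et al. (2021, 2022) extended this to noise, bounded precision and other losses. Those losses are sums of one term per label, and AP is not. Among ranking metrics, Whitehill (2016, 2019) studied how an exact AUC constrains the labels. We know of no published bounds on label inference from AP.

We borrow three ideas. Separating the multiples of a large prime in a sum of fractions is classical, and is used to count subsums of the harmonic series (Bleicher and Erdős, 1975; Bettin et al., 2025). Recovering bits from subset counts is the coin-weighing problem (Erdős and Rényi, 1963), and Lemma 4 is Lindström's (1965, 1971) construction, truncated to work modulo $q$. Our lower bound reveals a small random set of labels, as in the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012).

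### 1.2 Average Precision Metric

Let $\ell\in\{0,1\}^n$ be a labeling with $k$ positives. The *count* of a set of datapoints is its number of positives.

**Definition 1 (Average Precision).** Sort the datapoints into positions $1,\dots,n$ by decreasing prediction. Datapoints with equal predictions form a *tie class*, ordered internally by index. Let $S_r$ be the count of the first $r$ positions. Let $x_r$ be the count of the class that ends at position $r$, with $x_r=0$ if no class ends there. Then
$$\mathrm{AP}=\frac Xk,\qquad X=\sum_{r=1}^n\frac{x_rS_r}{r}.$$
If $k=0$, the oracle reports that the score is undefined.

This is the usual non-interpolated sum of precision times the increase in recall. In the *strict model*, all classes must be singletons, so $x_r$ is the label at position $r$. The *tie model* allows any query.

Throughout, $n$ is large, $L=\ln n$ and $\lambda=\ln\ln n$. We will show that the optimal number of labels per query is asymptotic to $B$, where
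$$B=\Big(\frac32+\log_2e\Big)\frac{n\lambda}{L}\ \ \text{(strict model)},\qquad B=\frac{n\lambda^2}{2L\ln2}\ \ \text{(tie model)}.$$
The letters $p,q$ denote primes. We use the prime number theorem and Mertens' estimates freely. Splitting the sum at $\sqrt L$, the latter give
$$\sum_{q\le L}\frac{\min(\log_2q,\frac12\log_2L)}{q}=\Big(\frac{\log_2e}{2}+\frac12+o(1)\Big)\lambda.\tag{1}$$

## 2 Algorithms for Exact Inference using AP Scores

We first read labels at prime positions. We then use this simple attack to prepare the dataset for an optimal one.

### 2.1 Inference using Large Primes

If $p>\sqrt n$, the denominator of $pX$ is prime to $p$. An adversary who knows $k$ can therefore compute the residue
$$\rho_p:=pX\equiv\sum_{m\le n/p}\frac{x_{mp}S_{mp}}{m}\pmod p.\tag{2}$$
For $p>n/2$, this is just $x_pS_p$. If a known negative is ranked first, then $S_p<p$, so in a strict query $\rho_p\ne0$ exactly when position $p$ holds a positive. Given $k$ and one negative, a single query thus *reads* the labels of any $n/(3L)$ chosen datapoints.

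For example, let $n=7$ and $k=3$, and let the labels in ranked order be $[0,1,1,0,1,0,0]$. The score is $53/90$, so $X=53/30$, $\rho_5=3$ and $\rho_7=0$. The adversary learns that position 5 holds the third positive and that position 7 holds a negative. For $n=10{,}000$, there are 560 primes in $(n/2,n]$, so 18 such queries read every label.

To do better, we will use multiples of smaller primes, with some room around each. Put
$$T=\lfloor L/\lambda^2\rfloor,\qquad g=\lfloor L/\lambda^5\rfloor.$$
Let $P$ be the set of primes in $(n/T,n]$, and let $R$ be the set of their multiples in $[n]$. Each $r\in R$ is uniquely $mp$ with $p\in P$ and $m<T$. Call $r$ *isolated* if no other element of $R$ is within distance $2g$ of it. Its *window* is the interval $[r-g,r+g]$.

**Lemma 1.** *We have $|R|=(1+o(1))n\lambda/L$, and all but $O(n/(L\lambda^2))$ elements of $R$ are isolated.*

*Proof.* The first claim follows from $|R|=\sum_{m\le T}(\pi(n/m)-\pi(n/T))$.

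For the second, we use the standard sieve bound (Halberstam and Richert, 1974, Chapter 2). Let $a,a',b,b'$ be integers with $E=|aa'(ab'-a'b)|\neq0$, and let $y\ge2$. Then the number of $0\le j\le y$ for which $aj+b$ and $a'j+b'$ are both prime is $O((E/\varphi(E))^2y/\ln^2y)$, with an absolute constant.

Fix $m,m'<T$ and $1\le h\le2g$, and let $d=\gcd(m,m')$. The equation $m'p'-mp=h$ requires $d\mid h$. Its solutions with $mp\le n$ have the form $(p,p')=(b+jm'/d,\ b'+jm/d)$ with $0\le j\le nd/(mm')$. Here $E=mm'h/d^3\le L^3$, so $(E/\varphi(E))^2=O(\lambda)$, and there are $O(\lambda nd/(mm'L^2))$ prime solutions. Summing over at most $2g/d$ values of $h$, and then over $m,m'$, gives $O(g\lambda^3n/L^2)=O(n/(L\lambda^2))$. ∎

Let $\Pi$ be the set of isolated primes in $(n/2+g,n-g]$. It has $(\frac12+o(1))n/L$ elements, and their windows are disjoint.

### 2.2 Preparing the Dataset

This subsection removes the need to know $k$ and handles very unbalanced labelings. All its queries are strict. Put $D=\lceil\exp(L^{3/4})\rceil$.

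We first describe a way to find rare positives among the top $n'\ge n/2$ positions. For each prime $p>n/D$, call its multiples in $[n']$ a *group*. Groups are disjoint and have fewer than $D$ elements. Together they cover at least
$$\sum_{m\le D/4}\big(\pi(n'/m)-\pi(n/D)\big)=\Omega(nL^{-1/4})$$
positions. We can therefore fix $O(L^{1/4})$ permutations of $[n']$ such that every position is sent into a group by at least one of them. A *sweep* orders the top $n'$ datapoints uniformly at random and queries the images of this order under these permutations.

Suppose $k<n/D^2$, and consider (2) with only the terms $mp\le n'$. A group with no positive has residue $0$. A group with exactly one positive has nonzero residue, since $0<S_{mp}\le k<p$. Now fix a positive, condition on its position in the random order, and take the first query that puts it in a group. Another positive shares that group with probability at most $kD/n'\le2/D$. So a sweep places this positive in a group with nonzero residue with probability at least $1-2/D$.

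**Lemma 2.** *With probability $1-o(1)$, $O(L^{3/4})$ queries determine $k$ and find a negative, if there is one.*

*Proof.* Query any ranking and its reverse. The scores are undefined exactly when $k=0$, and both equal $1$ exactly when $k=n$. So assume $0<k<n$.

Suppose we have a list of datapoints containing both labels. Rank it first, and consider moving its first item to position $j$. We have $X=\sum_i i/r_i$, where $r_i$ is the position of the $i$th positive. The move shifts all the $r_i$ weakly in one direction, and it changes some $r_i$ exactly when the first $j$ labels are not all equal. Bisection on $j$ therefore finds two datapoints with different labels, and the sign of the change tells which is positive. Placing these two at the top in both orders gives scores that differ by $1/(2k)$.

It remains to build such a list of length $O(D^3)$. We take the union of three parts.

1. Take $D^3$ random datapoints. With probability $1-o(1)$, they include every label that occurs at least $n/D^2$ times.

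2. Run a sweep with $n'=n$. If some prime $p>n/D$ divides the denominator of a score, add the datapoints of one such group. When $k<n/D^2$, we have $p\nmid k$, so this test is equivalent to $\rho_p\neq0$. In that case we add a positive with probability $1-o(1)$.

3. Query a random ranking, and then the same ranking with the window of every $p\in\Pi$ reversed. Flag $p\in\Pi$ if it divides the denominator of the difference of the two scores. Add the datapoints of two flagged windows, or of all of them if there are fewer. Repeat this $\lceil\lambda^6\rceil$ times.

In part 3, equation (2) shows that a prime $p\nmid k$ is flagged exactly when $x_p=1$ and the two sides of its window have different counts. Such a window contains a negative, and at most one prime of $\Pi$ divides $k$. Suppose $n-k<n/D^2$. In each trial, a fixed negative lands off-center in the window of some $p\nmid k$ with probability $\Omega(\lambda^{-5})$. It is then the only negative in that window with probability $1-o(1)$. So part 3 adds a negative with probability $1-o(1)$. ∎

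Call the dataset *prepared* if the adversary knows $k$ and has:

- a *stock* of at least $n/\lambda^3$ datapoints with known labels, including at least $n/L^{0.9}$ of each label;
- a partition of all other datapoints into *blocks* of size $g$, each with known count.

**Lemma 3.** *With probability $1-o(1)$, $O(L/\lambda^3)$ queries either recover $\ell$ or prepare the dataset.*

*Proof.* Apply Lemma 2. We may assume $0<k<n$.

Suppose first that $k<n/D^2$. Run $\lceil2L^{1/4}\rceil$ sweeps, keeping the positives found so far in the last positions. There $S_r=k-n+r$, so their terms can be subtracted from $X$. In each sweep, the groups with nonzero residue contain $O(L^{1/4}kD)=o(n/L)$ datapoints, which one more query reads. The expected number of positives never found is at most $n(2/D)^{2L^{1/4}}=o(1)$. This recovers $\ell$ in $O(\sqrt L)$ queries.

Now let $k\ge n/D^2$. Read a uniformly random stock whose size lies in $[n/\lambda^3,\,n/\lambda^3+g]$ and is congruent to $n$ modulo $g$. This takes $O(L/\lambda^3)$ queries. By Chebyshev's inequality, with probability $1-o(1)$, the stock contains at least a $1/(2\lambda^3)$ fraction of each label that occurs at least $n/D^2$ times.

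*Claim.* Take $F\le2k$ disjoint sets outside the stock, each of size at most $s\le2D^2$, where $Fs\le2n$. Their counts can be found in $O(\lambda^8+\lambda^3FL/n)$ queries.

By averaging, some interval $I\subseteq(n/2,n]$ with at most $n/\lambda^3$ positions contains $\Omega(n/(L\lambda^3))$ primes of $\Pi$. Keep every $\lceil s/g\rceil$th of these, up to a total of $k/(2\lambda^3)$. The kept primes are more than $s$ apart, and their number tends to infinity. Put stock positives on them, put one of the sets in each gap between them, and fill the rest of $I$ with stock. By (2), the score determines $S_p\in[1,p]$ at each kept prime, and differences give the counts. The number of queries is
$$O\big(1+\lambda^3F/k+\lambda^3FL\lceil s/g\rceil/n\big),$$
which proves the claim.

Let $\kappa=\min(k,n-k)$. If $\kappa\ge n/L^{7/8}$, the stock has enough of both labels. Split the other datapoints into blocks and count them in $O(\lambda^8)$ queries. The dataset is now prepared.

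If $\kappa<n/L^{7/8}$, list the other datapoints and cut the list into dyadic intervals whose length is the power of two in $[D^2,2D^2)$; the last may be incomplete. Count them. Then repeatedly halve every interval that contains both labels, and count the halves. At each of the $O(L^{3/4})$ levels, we have $Fs\le2n$ and $F\le\max(n/D^2+1,\,2\kappa)\le2k$. By the claim, this recovers $\ell$ in $O(\lambda^3L^{7/8})$ further queries. ∎

### 2.3 Inference using Multiples of Primes

The main attack obtains counts of subsets of blocks, sometimes only modulo a small prime. The next lemma turns these counts into labels. Fix $\varepsilon\in(0,\frac14)$, and let $c^*=\lfloor(\frac12-\varepsilon)\log_2g\rfloor$.

**Lemma 4 (after Lindström).** *As $g\to\infty$, uniformly for integers $1\le c\le c^*$, a set of $g$ datapoints has a list of $(1+o(1))g/c$ subsets whose counts modulo any $q\ge2^c$ determine all its labels. Construction and decoding take polynomial time.*

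*Proof.* Let $d=\lfloor(1-\varepsilon)\log_2g\rfloor$. Consider datapoints indexed by pairs $(a,j)$ with $a\subseteq[d]$, $|a|\ge c$ and $0\le j<c$. Since $c/d\le\frac12-\Omega(\varepsilon)$, there are $(1-o(1))c2^d$ of them. For each pair, choose a family $\mathcal A_{a,j}$ of exactly $2^j$ even-sized subsets of $a$. For $z\subseteq[d]$, let $w_z$ be the count of the set $\{(a,j):z\cap a\in\mathcal A_{a,j}\}$.

Consider $\sum_{z\subseteq a}(-1)^{|z|}w_z$. The label of $(a,j)$ has coefficient $2^j$ in this sum. If $a\not\subseteq a'$, the label of $(a',j)$ has coefficient $0$, as one sees by toggling an element of $a\setminus a'$ in $z$. Processing the sets $a$ in decreasing size, we therefore obtain $\sum_{j<c}2^j\ell_{a,j}$ modulo $q$. This determines the $c$ labels indexed by $a$.

Cut the $g$ datapoints into pieces of this form, padding the last with dummy negatives. The number of subsets is at most $(1+o(1))g/c+2^d$, and $2^d=o(g/c)$. ∎

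The difficulty in using (2) is that one residue mixes up to $T$ terms, each depending on all earlier labels. Keeping blocks together removes this dependence. We then separate the terms by adding a different random offset to $S_{mp}$ for each $m$.

Cut $[n]$ into $T$ consecutive *segments* of length $\lfloor n/T\rfloor$ or $\lceil n/T\rceil$. Distinct multiples of a prime in $P$ lie in distinct segments. The first $U=\lfloor\sqrt n\rfloor$ positions of a segment and its last $U$ positions are its two *ends*.

Discard every $p\in P$ that has a multiple in an end or within distance $g$ of one. This discards $O(TU)$ primes. A *probe* is an isolated multiple of a remaining prime. By Lemma 1, all but $O(n/(L\lambda^2))$ elements of $R$ are probes. Their windows are disjoint, avoid the ends, and contain no other element of $R$.

Probes are of two kinds. In the strict model, the probe $mp$ is a *meter* if either

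- $m=1$ and $p>n/\lambda$, or
- $m$ is a prime and $m\ge\lambda$.

These two cases never occur for the same $p$. All other probes are *readers*. In the tie model, every probe is a reader.

> **Algorithm 1: One query on a prepared dataset**
>
> **Input:** A set of *active* probes $r$, with distinct blocks $G_r$ and nonempty subsets $W_r\subseteq G_r$. In the strict model, readers have $|W_r|=1$.
>
> 1. For each segment $i$, draw $u_i$ independently and uniformly from $\{0,\dots,U-1\}$. Put $u_i$ stock positives in its first end and $U-u_i$ in its last. Fill the rest of the ends with stock negatives.
> 2. At an active reader $r$, place $W_r$ as one tie class ending at $r$. At an active meter $r$, place a stock positive at $r$, with $W_r$ just before it. In both cases, place $G_r\setminus W_r$ just after $r$.
> 3. Put stock negatives on all unfilled positions of $R$. Fill the rest of each active window with stock.
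> 4. Place the other blocks so that none has members on both sides of an active window. Fill the remaining positions with the remaining stock.
> 5. Submit this ranking, with every class a singleton except those placed at readers.

Step 1 always uses $TU$ datapoints of each label, so steps 2–4 can be fixed before the $u_i$ are drawn, and we do so.

The layout exists. Steps 1–3 require at most $TU+|R|=o(n/L^{0.9})$ stock items of each prescribed label, and they fill $O(g|R|+TU)=O(n/\lambda^4)$ positions. In step 4, each of the at most $|R|+1$ stretches between windows wastes fewer than $g$ positions, which is again $O(n/\lambda^4)$ in total. Since the blocks hold at most $n-n/\lambda^3$ datapoints, they all fit.

**Lemma 5.** *Let $w_r$ be the count of $W_r$. For each undiscarded $p\in P$, except with probability at most $n^{-1/2+o(1)}$, the residue $\rho_p$ determines the following at its active probes $r=mp$:*

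- *$w_r$, if $r$ is a reader or a meter with $m=1$;*
- *$w_r\bmod m$, if $r$ is a meter with $m$ prime.*

*Decoding, and detecting the exceptional event, take polynomial time.*

*Proof.* Every block other than $G_r$ lies entirely on one side of the window of $r$. The ends of each earlier segment hold exactly $U$ positives. So the number of positives ranked before $W_r$ is $b_r+u_{i(r)}$, where $i(r)$ is the segment of $r$, and $b_r$ is known and does not depend on the $u_i$. All multiples of $p$ other than active probes hold singleton negatives. By (2),
$$\rho_p\equiv\sum_{\text{readers }r=mp}\frac{w_r(b_r+u_{i(r)}+w_r)}{m}+\sum_{\text{meters }r=mp}\frac{b_r+u_{i(r)}+w_r+1}{m}\pmod p.\tag{3}$$

Take two candidate vectors $w,w'$, with entries in $\{0,\dots,g\}$, that differ at a reader $r=mp$. The difference of their values in (3) is affine in $u_{i(r)}$, with slope $(w_r-w'_r)/m\not\equiv0$. Since $U<p$, it vanishes with probability at most $1/U$. There are at most $(g+1)^{2T}=n^{o(1)}$ pairs of candidates. Call $p$ *ambiguous* if some pair that differs at a reader collides. This has probability at most $n^{-1/2+o(1)}$, and it can be detected by enumeration.

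If $p$ is not ambiguous, all candidates consistent with $\rho_p$ agree at the readers. Any two of them then satisfy $\sum_{\text{meters}}(w_r-w_r')/m\equiv0\pmod p$. If the only meter has $m=1$, this gives $w_r=w_r'$.

Otherwise, the multipliers $m$ of the meters are distinct primes below $T$, with product $A\le4^T$. The integer $A\sum_{\text{meters}}(w_r-w'_r)/m$ is divisible by $p$ and has absolute value at most $4^TTg<p$, so it is zero. Reducing it modulo each $m$ gives $w_r\equiv w'_r\pmod m$. ∎

Give each probe a *rate* $c_r$ as follows.

| Probe | Rate $c_r$ |
|---|---|
| Reader, strict model | $1$ |
| Reader, tie model | $c^*$ |
| Meter with $m=1$ | $c^*$ |
| Meter with $m=q$ | $\min(\lfloor\log_2q\rfloor,c^*)$ |

> **Algorithm 2: True labels from AP scores**
>
> 1. Run Lemma 3. Stop if it recovers $\ell$.
> 2. Run Algorithm 1 for $M=\lceil n/((1-3\varepsilon)B)\rceil$ rounds. Each probe takes an unprocessed block, measures one subset of it per round, and then takes another block, until none remain. A strict reader measures the $g$ singletons. Every other probe uses the list of Lemma 4 with $c=c_r$, skipping empty sets.
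> 3. Mark a block if the prime of its probe was ambiguous in some round while the block was being measured. Decode the unmarked blocks. Read the marked ones with one more query, as in Section 2.1.

**Theorem 1.** *In either model, Algorithm 2 runs in polynomial time, makes $(1+O(\varepsilon)+o(1))\,n/B$ queries, and recovers $\ell$ with probability $1-o(1)$, uniformly over $\ell\in\{0,1\}^n$.*

*Proof.* Step 1 takes $O(L/\lambda^3)=o(n/B)$ queries. By Lemma 5, the expected number of datapoints in marked blocks is at most $M|R|g\,n^{-1/2+o(1)}=n^{1/2+o(1)}$. So one query reads them with probability $1-o(1)$. Unmarked blocks are decoded correctly by Lemmas 4 and 5.

It remains to check that $M$ rounds process all the blocks. Since $g=o(M)$, probe $r$ has time to finish blocks holding $(1-o(1))Mc_r$ datapoints. It therefore suffices to show that $\sum_rc_r\ge(1-2\varepsilon-o(1))B$.

In the tie model, $\sum_rc_r=(1+o(1))|R|c^*=(1-2\varepsilon+o(1))B$.

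In the strict model, we may count as if every element of $R$ were a probe, since this changes the sum by $o(n/L)$. There are three contributions.

- There are only $O(n\ln\lambda/L)$ meters, so the readers contribute $(1+o(1))n\lambda/L$.
- There are $(1+o(1))n/L$ meters with $m=1$. They contribute $(1-2\varepsilon+o(1))\frac{\log_2e}{2}\cdot\frac{n\lambda}L$.
- Uniformly for $\lambda\le q\le T/\lambda$, there are $\pi(n/q)-\pi(n/T)=(1+o(1))n/(qL)$ meters with $m=q$. Restricting (1) to this range and rounding down cost only $O(\ln\lambda)$. So these meters contribute at least $(1-2\varepsilon-o(1))\big(\frac{\log_2e}2+\frac12\big)\frac{n\lambda}L$.

The three coefficients $1$, $\frac{\log_2e}2$ and $\frac{\log_2e}2+\frac12$ add up to $\frac32+\log_2e$. ∎

## 3 A Matching Lower Bound

We now show that no adversary extracts more than $(1+o(1))B$ bits per query on average. Entropy is measured in bits, and $H_2$ is the binary entropy function. Comparison with a two-sided geometric distribution gives the standard bound
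$$H(V)\le\log_2\sigma+O(1)\qquad\text{for integer-valued }V\text{ with }\mathbb E|V|\le\sigma\text{ and }\sigma\ge1.\tag{4}$$

**Lemma 6.** *Let $e_1,\dots,e_t$ be integer random variables, possibly dependent, with $\mathbb E|e_m|\le\sigma$, where $\sigma\ge1$. Let $V=\sum_{m\le t}e_m/m$. Then:*

*(a) $H(V)\le\log_2\sigma+O(t)$;*

*(b) $H(V)\le\log_2\sigma+\sum_{q\le t}\min(\log_2q,\log_2\sigma)+\eta(t)$, where $\eta$ depends only on $t$ and $\eta(t)=o(t)$.*

*Proof.* Let $\Lambda=\operatorname{lcm}(1,\dots,t)=e^{O(t)}$. Part (a) is (4) applied to the integer $\Lambda V$.

For (b), note that $V$ is determined by $\lfloor V\rfloor$ and the residues of $\Lambda V$ modulo the maximal prime powers dividing $\Lambda$. By (4), $\lfloor V\rfloor$ has entropy at most $\log_2\sigma+O(\log 2t)$. The primes $q\le\sqrt t$ contribute at most $\sqrt t\log_2t$.

For $q>\sqrt t$, the modulus is $q$ itself, and the terms with $q\nmid m$ vanish modulo $q$. The residue is thus a function of $\sum_{j\le t/q}e_{jq}/j$. By (a), its entropy is at most
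$$\min\big(\log_2q,\ \log_2\sigma+O(t/q)\big)\le\min(\log_2q,\log_2\sigma)+\min\big(\log_2q,\ O(t/q)\big).$$
The last term sums to $O(t/\ln t)$ over $q\le t/\ln t$, and to $O(t\ln\ln t/\ln t)$ over the larger primes. ∎

**Theorem 2.** *Let $\ell$ be uniform on $\{0,1\}^n$. In either model, suppose an adaptive, randomized adversary is told $k$, makes at most $M$ queries, and outputs a labeling with at most $\delta n$ errors in expectation, where $\delta\le\frac12$. Then*
$$M\ge\big(1-H_2(\delta)-o(1)\big)\,n/B.$$
*In particular, exact recovery with probability $1-o(1)$ needs $(1-o(1))\,n/B$ queries.*

*Proof.* Let $Z_1,\dots,Z_M$ be the scores. Apply Fano's inequality to each label and use the concavity of $H_2$. This shows that, conditionally on the adversary's coins, $(k,Z_1,\dots,Z_M)$ carries at least $n(1-H_2(\delta))$ bits about $\ell$ on average. We bound this information for each fixed value of the coins.

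*Side information.* Let $J$ contain each datapoint independently with probability $1/\lambda$, independently of $\ell$. Put $Y=(J,\ell_J,k)$. The set $J$ is used only in the analysis. Since $I(\ell;Y)\le n/\lambda+\log_2(n+1)$, the chain rule gives
$$I(\ell;k,Z_1,\dots,Z_M)\le o(n)+\sum_{i\le M}H(Z_i\mid Y,Z_{<i}).$$
It suffices to bound each summand by $(1+o(1))B$, uniformly. Fix $i$. The $i$th query is a function of $(k,Z_{<i})$, and hence of $\ell$ alone.

For a set $W$ with count $w(W)$, define the estimate $\hat w(W)=\lfloor\lambda\,w(W\cap J)\rfloor$. Suppose $W$ is determined by the $i$th query. Then $\hat w(W)$ is a function of $(Y,Z_{<i})$. Moreover, conditionally on $\ell$, the set $W$ is fixed and $w(W\cap J)$ is binomial. Therefore
$$\mathbb E|w(W)-\hat w(W)|\le1+\sqrt{\lambda\,\mathbb E|W|}.\tag{5}$$

*Decomposing the score.* Let $P'$ be the set of primes in $(n/L,n]$, and let $R'$ be the set of their multiples in $[n]$. Put $t_p=\lfloor n/p\rfloor$. As in Lemma 1, $|R'|=\sum_{p\in P'}t_p=(1+o(1))n\lambda/L$. Write
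$$X=X_0+\sum_{p\in P'}\frac1p\sum_{m\le t_p}\frac{x_{mp}S_{mp}}m.$$
Here $0\le X_0\le n$, and the denominator of $X_0$ divides $\prod_{p\le n/L}p^{\lfloor\log_pn\rfloor}\le n^{\pi(n/L)}$. So $H(X_0)=O(n/L)$.

Let $C$ record $S_r$ at all multiples $r$ of $\lceil L\lambda\rceil$, including $S_0=0$. Counting the possible increments gives $H(C)=O(n/L)$. For any $r$, let $r'\le r$ be the last such multiple, and let $W$ be the set of datapoints in positions $(r',r]$. Put $\hat S_r=S_{r'}+\hat w(W)$ and $\xi_r=S_r-\hat S_r$. Since $|W|\le L\lambda$, we have
$$\mathbb E|\xi_r|\le\sigma:=1+\lambda\sqrt L,\qquad|\xi_r|\le L\lambda^2.$$

Let $V_p=\sum_{m\le t_p}x_{mp}\xi_{mp}/m$. Given $(Y,Z_{<i})$, the record $C$ determines every $\hat S_r$. The score is then determined by $X_0$, the $x_r$ with $r\in R'$, and the $V_p$. Hence
$$H(Z_i\mid Y,Z_{<i})\le\sum_{r\in R'}H(x_r\mid Y,Z_{<i})+\sum_{p\in P'}H(V_p)+O(n/L).\tag{6}$$

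*Strict model.* Each $x_r$ is a bit, so the first sum in (6) is at most $|R'|$. By Lemma 6(b), the second is at most
$$\pi(n)\log_2\sigma+\sum_{q\le L}\pi(n/q)\min(\log_2q,\log_2\sigma)+\sum_{p\in P'}\eta(t_p).$$
The last sum is $o(|R'|)$, because $\eta(t)=o(t)$ and $|P'|=o(|R'|)$. Also $\log_2\sigma=(\frac12+o(1))\log_2L$. By (1), the right side of (6) is at most
$$\Big(1+\frac{\log_2e}2+\frac{\log_2e}2+\frac12+o(1)\Big)\frac{n\lambda}L=(1+o(1))B.$$

*Tie model.* Let $n_r$ be the expected size of the class ending at $r$, counting size $0$ when there is none. Then $\sum_rn_r=n$. By (4), (5) and concavity, the first sum in (6) is at most
$$|R'|\Big(\log_2\big(1+\sqrt{\lambda n/|R'|}\big)+O(1)\Big)=|R'|\big(\tfrac12\log_2L+O(1)\big)=(1+o(1))B.$$
For the second sum, apply Lemma 6(a) with $\sigma_p=1+L\lambda^2\sum_mn_{mp}$. The average of $\sigma_p$ over $P'$ is $O(L^2\lambda^2)$. By concavity, the sum is $O(\lambda|P'|+|R'|)=O(n\lambda/L)=o(B)$. ∎

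## 4 Adapting to Rounded Scores

Suppose the oracle truncates the score to $\beta$ binary places. Two distinct AP values differ by at least $1/(n^2\operatorname{lcm}(1,\dots,n))=e^{-(1+o(1))n}$. So Theorem 1 is unaffected when $\beta\ge1.5n$. For much shorter scores, ties still let the adversary use a constant fraction of the reported bits.

**Theorem 3.** *Fix $\gamma\in(0,1)$, and let $5\log_2n\le\beta\le n^{1-\gamma}$. In the tie model, $\Theta_\gamma(n/\beta)$ queries are necessary and sufficient to recover $\ell$. The attack is deterministic and runs in polynomial time.*

*Proof.* Each answer has at most $2^\beta+2$ values, which gives the lower bound.

For a query with $j$ classes, the score is an integer divided by $k$ times the product of the $j$ known endpoints. Distinct possible values therefore differ by at least $n^{-j-2}$. With $F=\lfloor(\beta/\log_2n-3)/2\rfloor\ge1$, we can thus recover the exact score of any query with at most $2F+1$ classes. The query with one class returns $k/n$, and we may assume $k>0$.

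Let $s=\lfloor n^{\gamma/2}\rfloor$. Taking every $(s+1)$th prime gives primes $n/2<p_1<\dots<p_F<n$ that are more than $s$ apart. We show that four queries count any $F$ disjoint nonempty sets $W_i$ of size at most $s$. Fix an order in which $W_i$ occupies consecutive positions ending at $p_i$, and let $s_i$ be the count of the first $p_i$ positions, with $s_0=0$.

First, query the two classes obtained by cutting after $p=p_F$, in both orders. This yields
$$\frac{s_F^2}{p}+\frac{(k-s_F)k}{n}\qquad\text{and}\qquad\frac{(k-s_F)^2}{n-p}+\frac{s_Fk}{n}.$$
If two candidates $a\ne a'$ for $s_F$ gave the same pair of values, then $a+a'=kp/n$ and $2k-a-a'=k(n-p)/n$. Adding these gives $2k=k$, a contradiction. So $s_F$ is determined.

Next, cut after $p_1,\dots,p_F$. By (2), $\rho_{p_i}\equiv(s_i-s_{i-1})s_i$. If $s_i\in\{0,p_i\}$, all the first $p_i$ labels are known. Otherwise $s_i$ is invertible modulo $p_i$, and we obtain $s_{i-1}$. Working downwards gives every $s_i$.

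Finally, also cut just before each $W_i$. Then $\rho_{p_i}\equiv w(W_i)s_i$, which determines $w(W_i)$ in the same way.

Now split the dataset into blocks of size at most $s$, and apply Lemma 4 with $s$ in place of $g$. Each block needs $O(s/\log s)$ counts. Processing $F$ blocks at a time takes $O(n/(F\log s))=O_\gamma(n/\beta)$ queries. ∎

## 5 Membership Inference using an AP Oracle

As in Aggarwal et al. (2020), let the labels record which of $n$ candidate datapoints were used to train a model. Suppose an auditor accepts membership predictions and returns their exact AP. By Theorem 1, $o(\log n)$ submissions reveal the membership of every candidate, without any access to the model. Forbidding ties raises the cost only by a factor of order $\ln\ln n$.

Conversely, suppose memberships are independent and uniform, and the scores are the adversary's only source of information. By Theorem 2, $o(n/B)$ submissions give expected accuracy at most $\frac12+o(1)$. This protects the labels only on average, since Section 2.1 reads about $n/(2\ln n)$ chosen labels per query.

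## 6 Conclusion and Future Work

Inference by primes extends from Log-Loss to Average Precision, and we have determined its optimal cost to first order, with and without ties. The leading constants are asymptotic: Algorithm 2 needs very large $n$, and at realistic sizes the relevant attack is that of Section 2.1.

Two questions remain. Algorithm 2 adapts its queries to the labels it has already learned, and we do not know whether a non-adaptive adversary can match it. We have also not determined the optimal number of queries when the precision $\beta$ lies between $n^{1-o(1)}$ and $1.5n$, or the analogue of Theorem 3 without ties.
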